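# Order-Optimal Content Placement with Helper Idling in Cache-enabled Heterogeneous Networks at Low SIR Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A helper without users stays silent, so content placement decides where interference is generated as well as where files are found. We study this effect in the two-tier Poisson network of Liu and Yang, without approximating the active helpers by a Poisson process. Noise is neglected and the signal-to-interference ratio (SIR) threshold satisfies $\gamma_0\le1$. The placement may be any stationary rule that uses the locations of the helpers, but not those of the users or macro base stations.

For every popularity distribution and user density, we determine the largest successful offloading probability within a factor that depends only on the path-loss exponent $\alpha$. Let $K$ be the catalog-to-cache size ratio and $\rho$ the user-to-helper density ratio. For Zipf skew below one and $K$ at least a constant times $\gamma_0^{-2/\alpha}\ln(e/\gamma_0)$, we also determine the smallest outage probability within a constant factor. Without a macro tier, its order is
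$$\min\{1,\ \gamma_0^{2/\alpha}\rho K,\ \sqrt{\gamma_0\rho K},\ \gamma_0K\}.$$
The last two terms are attained by storing the catalog in small zones and leaving all other caches empty. For such Zipf demand and a sufficiently weak macro tier, there is a polynomially wide range of $K$ in which, as $\gamma_0\to0$, this policy offloads almost all requests. In the same range, every independent placement and every placement without idling offloads almost none.

## I. Introduction

Helpers, i.e., small base stations (BSs) with a cache and no backhaul, can take traffic off the macro BSs (MBSs) of a heterogeneous network (HetNet) [1].

How much they take depends on where the files are stored. Spreading different files over neighboring helpers raises the hit probability, but a user must then listen to a distant helper while nearer ones interfere.

In [2], the caches were filled independently according to optimized caching probabilities. In [3], Liu and Yang optimized these probabilities for a HetNet whose helpers go idle when they have no users, and in [4] they treated rate requirements and area spectral efficiency. Both works replace the active helpers by an independently thinned Poisson process, an approximation taken from [5]. In [6], [7], copies of the same file were made to repel each other, under coverage models that do not depend on the placement. In [8], [9], order-optimal throughput-outage tradeoffs were found for device-to-device caching, where a link scheduler controls the interference. We know of no converse for general placements when the placement itself determines who transmits. It has therefore been unclear how far the policies of [3] are from the best possible one.

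We answer this question for the model of [3] with $\gamma_0\le1$, optimizing over all stationary placements that may use the helper locations. The contributions are the following.

- For Zipf skew below one and large catalogs, we find the minimum outage probability within a constant factor, uniformly in the densities, powers and biases. The law has a square-root regime in the user density that independent caching does not have.
- For every popularity distribution and catalog size, we find the maximum offloading probability within a constant factor. The threshold enters the helper interference term as $\gamma_0$, where the formula of [3] has $\gamma_0^{2/\alpha}$.
- We show that this change of exponent needs both location awareness and idling. It is obtained by clustering the nonempty caches, and it matters when the MBS tier is weak.

Two earlier results on ad hoc networks are close in spirit. A gap between the exponents $2/\alpha$ and $1$ separates direct-sequence spreading from frequency hopping [10], and clustered interferers were shown in [11] to favor long links. Here the nodes remain Poisson and share one band, and the clustering is produced by the cache contents alone.

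## II. System Model

The network is that of [3]. MBSs, helpers and users form independent Poisson point processes (PPPs) $\Phi_1,\Phi_2,\Phi_u$ in the plane, with densities $\lambda_1\ge0$ and $\lambda_2,\lambda_u>0$. Tier $j$ has transmit power $P_j>0$ and bias $B_j>0$. An MBS has $M_1$ antennas and a helper has one. The path-loss exponent is $\alpha>2$. We choose the unit of length so that $\lambda_2=1$, and write
$$\rho=\lambda_u/\lambda_2,\quad \beta=2/\alpha,\quad \lambda_{12}=\lambda_1/\lambda_2,\quad P_{12}=P_1/P_2,\quad B_{12}=B_1/B_2 .$$
The closed disc of radius $r$ about $x$ is $D(x,r)$, and $D(r)$ is the one about the origin $o$.

Users independently request one of $N_f$ files of equal size, with probabilities $p_1\ge\dots\ge p_{N_f}$. A helper can store $N_c\le N_f$ files, and $K=N_f/N_c$. Some results assume that
$$p_f\ge c_0/N_f\quad\text{for all }f, \tag{1}$$
where $0<c_0\le1$. A Zipf law with skew $0\le\delta<1$ satisfies (1) with $c_0=1-\delta$.

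Group $j$ consists of the files $f$ with $(j-1)N_c<f\le jN_c$. For an integer $k\ge0$, let $H(k)$ be the total popularity of the first $k$ groups, and interpolate linearly between integers. Then $H$ is concave and nondecreasing, and
$$H(uk)\le\max\{1,u\}H(k),\qquad H(k)\le kH(1). \tag{2}$$

A *placement* assigns to each helper $y$ a set $\mathcal F_y$ of at most $N_c$ files. We require only that the marked helper process be stationary and independent of the MBSs, users and fading. The placement is *independent* if the sets $\mathcal F_y$ are i.i.d. and independent of $\Phi_2$. Their common law is arbitrary, so this class contains the policies of [2]–[4].

A user requesting file $f$ joins the BS with the largest biased mean power $P_jB_jr^{-\alpha}$ among all MBSs and the helpers storing $f$. MBSs always transmit. A helper transmits if and only if it has a user. The typical user is at $o$, and $y_f$ is the nearest helper storing $f$, at distance $r_f$ (with $r_f=\infty$ if there is none). If the user joins $y_f$, its SIR is
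$$\frac{h_{y_f}r_f^{-\alpha}}{\sum_{y\ne y_f,\ y\text{ active}}h_y|y|^{-\alpha}+P_{12}\sum_{z\in\Phi_1}g_z|z|^{-\alpha}} .$$
The fading gains are independent with unit mean. Each $h_y$ is exponential and each $g_z$ is gamma with shape $M_1$.

The successful offloading probability $P_{\rm off}$ is the probability that the typical user joins a helper and has SIR above $\gamma_0$. We call $1-P_{\rm off}$ the outage probability. **Throughout, $0<\gamma_0\le1$.**

We now express $P_{\rm off}$ exactly. Let $V_{y,f}$ be the set of locations whose requests for $f$ go to helper $y$. For different helpers, these sets are disjoint in the space of locations and files. Hence, given the BSs and the caches, the other users activate the helpers independently, with probabilities
$$a_y=1-e^{-\rho L_y},\qquad L_y=\sum_{f\in\mathcal F_y}p_f|V_{y,f}| .$$

Put $\eta=(P_{12}B_{12})^{1/\alpha}$ and $b=\lambda_{12}\eta^2$. The MBSs affect a link of length $r$ received at $x$ through the factor
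$$G_x(r)=\prod_{z\in\Phi_1}\mathbf 1\{|z-x|>\eta r\}\Big(1+\frac{\gamma_0P_{12}r^\alpha}{M_1|z-x|^\alpha}\Big)^{-M_1},$$
which is nonincreasing in $r$. The generating functional of the PPP gives
$$\mathbb E\,G_x(r)=e^{-\pi\kappa r^2},\qquad \kappa=b\;{}_2F_1\Big[-\beta,M_1;1-\beta;-\frac{\gamma_0}{M_1B_{12}}\Big]\ge b. \tag{3}$$
This $\kappa$ is the constant $\mathcal C_{1,\gamma_0}$ of [3]. With $\psi(u)=u/(1+u)$, averaging over the fading and the other users yields
$$P_{\rm off}=\mathbb E\sum_fp_fS_{y_f}(o),\qquad S_y(x)=G_x(|x-y|)\prod_{y'\ne y}\Big[1-a_{y'}\psi\Big(\frac{\gamma_0|x-y|^\alpha}{|x-y'|^\alpha}\Big)\Big]. \tag{4}$$
Files stored nowhere contribute zero.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha$, and also on $c_0$ when (1) is assumed. We write $X\asymp Y$ for $cY\le X\le CY$.

## III. Optimal Caching Policy

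The quantity of interest is
$$\textit{Problem 1:}\qquad P^\star=\sup_{\text{placements}}P_{\rm off}.$$
We solve it up to constants with three policies. Here $k\ge1$ is an integer.

1. *Uniform$(k)$:* each helper independently stores one of the first $k$ groups, chosen uniformly.
2. *Zoned$(k,t)$*, for $t\ge16$: take a uniformly shifted square lattice with cell area $tk$. A *zone* is the disc of radius $\sqrt k$ about a lattice point. If a zone contains at least $k$ helpers, the $k$ nearest to its center store groups $1,\dots,k$, one each. All other helpers store nothing.
3. *Popular:* every helper stores group 1.

**Proposition 1.** These policies achieve, respectively,
$$P_{\rm off}\ge H(k)\Big[1-Ck\big(\kappa+\gamma_0^\beta\min\{1,\rho H(k)\}\big)\Big], \tag{5}$$
$$P_{\rm off}\ge H(k)\Big[1-e^{-k/2}-C\Big(\frac1t+\kappa kt+\gamma_0k\min\{1,\rho tH(k)\}\Big)\Big], \tag{6}$$
$$P_{\rm off}\ge cH(1)/(1+\kappa). \tag{7}$$

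*Proof:* See Appendix A.

Under Uniform$(k)$, a user may be much closer to an active helper than to its own server. Under Zoned$(k,t)$, empty helpers attract no users and stay silent. Outside a fraction $O(1/t)$ of the plane, no interferer is then much closer than the server, which replaces $\gamma_0^\beta$ by $\gamma_0$. The next two propositions give matching converses.

### 1) Minimum outage probability

**Proposition 2.** Assume (1) and
$$K\ge A\,\gamma_0^{-\beta}\ln(e/\gamma_0),\qquad A=36+4\ln(1/c_0). \tag{8}$$
Then, for all densities, powers, biases and antenna numbers,
$$1-P^\star\asymp\min\Big\{1,\ \ K(\kappa+\gamma_0^\beta\rho),\ \ \sqrt{\kappa K}+\min\{\sqrt{\gamma_0\rho K},\ \gamma_0K\}\Big\}. \tag{9}$$
This order is attained by Uniform$(\lceil K\rceil)$ or by Zoned$(\lceil K\rceil,t)$ with a suitable $t$.

*Proof:* See Appendix B.

The square roots come from a conflict that no placement avoids. If links are short, many caches are in use, and users located among them fail. If links are long, each user is exposed to more MBSs and more active helpers. Comparing the terms of (9) gives the following.

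**Corollary 1.** Assume (1), (8), $\lambda_1=0$ and $\gamma_0K\le1$. Then
$$1-P^\star\asymp\begin{cases}\gamma_0^\beta\rho K, & \rho\le\gamma_0^{1-2\beta}/K,\\[2pt] \sqrt{\gamma_0\rho K}, & \gamma_0^{1-2\beta}/K\le\rho\le\gamma_0K,\\[2pt] \gamma_0K, & \rho\ge\gamma_0K.\end{cases}$$
The uniform policy is order-optimal in the first regime and the zoned policy in the other two.

### 2) General popularity

For $\theta>0$, let $k(\theta)$ be the solution of
$$k\big(\kappa+\theta\min\{1,\rho H(k)\}\big)=1. \tag{10}$$
The left side increases continuously from $0$ to $\infty$, so the solution is unique and can be found by bisection.

**Proposition 3.** For every popularity distribution, every $N_f$ and $N_c$, and all densities, powers, biases and antenna numbers,
$$P^\star\asymp H\big(k(\gamma_0)\big).$$
This order is attained by Popular, or by a zoned policy whose $t$ depends only on $\alpha$.

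*Proof:* See Appendix C.

### 3) Roles of location awareness and idling

Let $P^{\rm ind}$ be the supremum of $P_{\rm off}$ over independent placements, with idling. Let $P^{\rm on}$ be the supremum over all placements when every helper always transmits.

**Proposition 4.** For every popularity distribution,
$$c\,H\big(k(\gamma_0^\beta)\big)\le P^{\rm ind}\le C\,H\big(k(\gamma_0^\beta)\big)^{1/3},\qquad P^{\rm on}\asymp H\Big(\frac1{\kappa+\gamma_0^\beta}\Big). \tag{11}$$
If (1) holds and $K\ge8$, then also
$$1-P^{\rm ind}\asymp\min\big\{1,\ K\big(\kappa+\gamma_0^\beta\min\{1,\rho\}\big)\big\}. \tag{12}$$

*Proof:* See Appendix D.

**Corollary 2.** Fix $\alpha$ and a Zipf skew $\delta<1$. Along any sequence of networks with
$$\kappa K\to0,\qquad \gamma_0K\min\{1,\rho\}\to0,\qquad \gamma_0^\beta K\min\{1,\rho\}\to\infty,$$
we have $P^\star\to1$, whereas $P^{\rm ind}\to0$ and $P^{\rm on}\to0$.

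**Corollary 3.** For every popularity distribution, $P^\star\le C\gamma_0^{\beta-1}P^{\rm ind}$. If $\kappa\ge\gamma_0^\beta\min\{1,\rho\}$, then $P^\star\asymp P^{\rm ind}$.

*Proof of both corollaries:* See Appendix E.

Corollary 2 shows that optimizing the caching probabilities can miss nearly all of the achievable offloading. Corollary 3 shows that such a loss requires a low threshold and a network limited by helper interference.

## IV. Illustrative Examples

The following values are evaluated from the results above and are not simulated. Take $\alpha=4$, $\lambda_1=0$, a fixed $\delta<1$ and $K\sim\gamma_0^{-3/4}$, and let $\gamma_0\to0$. The smallest outage probabilities are as follows.

| $\rho$ | All placements | Independent placements | All placements, no idling |
|---|---|---|---|
| $\gamma_0$ | $\Theta(\gamma_0^{3/4})$ | $\Theta(\gamma_0^{3/4})$ | $\to1$ |
| $\gamma_0^{1/2}$ | $\Theta(\gamma_0^{3/8})$ | $\Theta(\gamma_0^{1/4})$ | $\to1$ |
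| $\gamma_0^{1/4}$ | $\Theta(\gamma_0^{1/4})$ | $\Theta(1)$ | $\to1$ |
| $1$ | $\Theta(\gamma_0^{1/4})$ | $\to1$ | $\to1$ |

In the default setting of [3], $\kappa\ge b\approx0.26$ and $\gamma_0^\beta\approx0.29$, so our results predict no large gain there. Since $\kappa$ is proportional to $\lambda_1/\lambda_2$, the gain appears when helpers are much denser than MBSs or have a band of their own.

As in [3], $P_{\rm off}$ does not account for time sharing among the users of one helper. Zoning raises the mean load of a nonempty helper by a factor of order $t$. This factor is constant in Proposition 3, but it can be large in Proposition 2.

## V. Conclusion

For $\gamma_0\le1$, we characterized the best offloading probability over stationary helper-location-aware placements within a constant factor. Under (1) and (8), we did the same for the outage probability. Idling lets a placement shape the interference, and when the MBS tier is weak it can pay to leave most caches empty. We have not determined sharp constants, the laws for $\gamma_0>1$, or the outage law when (1) or (8) fails or when the placement may use the MBS locations.

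## Appendix A: Proof of Proposition 1

We use the Mecke formula [12]. For a unit-density PPP $\Phi$ with i.i.d. marks and any $F\ge0$,
$$\mathbb E\sum_{y\in\Phi}F(y,\Phi)=\int\mathbb E\,F(y,\Phi\cup\{y\})\,dy,$$
where the inserted point has an independent mark. We also use
$$\int_{\mathbb R^2}\psi(u|y|^{-\alpha})\,dy=\pi\omega u^\beta,\qquad \omega=\frac{\pi\beta}{\sin\pi\beta}\ge1. \tag{13}$$

Fix a file $f$ in the first $k$ groups. By (4),
$$1-S_{y_f}(o)\le1-G_o(r_f)+\sum_{y\ne y_f}a_y\,\psi(\gamma_0r_f^\alpha/|y|^\alpha). \tag{14}$$

*Uniform.* Here $\pi r_f^2/k$ is exponential with unit mean, so $\mathbb E[1-G_o(r_f)]\le\kappa k$. Inserting a helper cannot increase $r_f$. The mean of the sum in (14) is therefore at most
$$\int\mathbb E\big[a_y^+\,\psi(\gamma_0r_f^\alpha/|y|^\alpha)\big]dy,$$
where $a_y^+$ is the activity probability of a helper inserted at $y$ and $r_f$ is measured before the insertion.

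Suppose the inserted helper stores group $j$, of popularity $w_j$. Then $a_y^+\le\min\{1,\rho w_j|V|\}$, where $V$ is a typical Voronoi cell of a PPP of density $1/k$. The area of this cell has a finite second moment [13], so by scaling $\|a_y^+\|_2\le\min\{1,C\rho w_jk\}$. The average of this bound over $j$ is at most $C\min\{1,\rho H(k)\}$. Moreover,
$$\|\psi(\gamma_0r_f^\alpha/|y|^\alpha)\|_2\le\min\{1,C\gamma_0k^{\alpha/2}|y|^{-\alpha}\},$$
whose integral over $y$ is at most $C\gamma_0^\beta k$. The Cauchy–Schwarz inequality gives (5).

*Zoned.* Put $R^2=tk$ and use coordinates in which the lattice is fixed. The user position $x$ is then uniform in a lattice cell and independent of the network, whose law is invariant under lattice translations.

By this invariance, the mean load $\sum L_y$ received by one zone equals the mean load sent from one cell to all zones, which is at most $R^2H(k)$. A zone has at most $k$ nonempty helpers, and $a_y\le\rho L_y$. Hence the mean of $\sum a_y$ over one zone is at most
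$$n=k\min\{1,\rho tH(k)\}.$$

Let $d$ be the distance from $x$ to the nearest lattice point. The event $d<2\sqrt k$ has probability at most $4\pi/t$. The nearest zone has fewer than $k$ helpers with probability at most $e^{k-\pi k(1-1/e)}\le e^{-k/2}$.

Outside these two events, $r_f\le3d/2\le2R$, and every helper in the zone about a lattice point $z$ is at distance at least $|x-z|/2$ from $x$. The remaining contribution to the mean of (14) is thus at most
$$4\pi\kappa R^2+3^\alpha\gamma_0n\,\sup_x\sum_z\Big(\frac d{|x-z|}\Big)^\alpha\le C(\kappa kt+\gamma_0n),$$
because $\alpha>2$. This proves (6).

*Popular.* Replace every $a_y$ in (4) by $1$. Given the distance $r$ to the nearest helper, (3) and (13) bound the success probability of a cached file below by $e^{-\pi(\kappa+\omega\gamma_0^\beta)r^2}$. Averaging over $r$ gives $P_{\rm off}\ge H(1)/(1+\kappa+\omega\gamma_0^\beta)$, and (7) follows. ∎

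## Appendix B: Proof of Proposition 2

Write $Z=\sqrt{\kappa K}+\min\{\sqrt{\gamma_0\rho K},\gamma_0K\}$. Since $K\ge1$,
$$Z<\gamma_0\quad\Longrightarrow\quad Z=\sqrt{\kappa K}+\sqrt{\gamma_0\rho K}\ \text{ and }\ \rho K<\gamma_0. \tag{15}$$

**Achievability.** Take $k=\lceil K\rceil$, so that $H(k)=1$. By (5), the minimum outage is at most $CK(\kappa+\gamma_0^\beta\rho)$. It remains to bound it by $CZ$.

- If $Z>1/16$, the bound is trivial.
- If $Z<\gamma_0$, then (15) gives $K(\kappa+\gamma_0^\beta\rho)\le Z$.
- Otherwise, use (6) with $t=1/Z$. We have $\kappa Kt\le Z$ and $\min\{\gamma_0K,\gamma_0\rho Kt\}\le Z$, and (8) gives $e^{-k/2}\le\gamma_0\le Z$.

**Converse.** Fix a placement with outage probability $\epsilon$. We may assume $\epsilon\le c_0/16$. Let $r_*$ be the $\lceil N_f/2\rceil$-th smallest of $r_1,\dots,r_{N_f}$. At least half of the files have $r_f\le r_*$, and at least half have $r_f\ge r_*$.

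*Step 1: Poisson counts and the MBS tier.* Put
$$\pi s^2=K/16,\qquad \ell=\gamma_0^{1/\alpha}s,\qquad \mu=\pi\ell^2=\gamma_0^\beta K/16 .$$
By (8), $\mu\ge(A/16)\ln(e/\gamma_0)>1$. Let $\mathcal R$ be the event that $D(s)$ contains fewer than $K/2$ helpers and $D(\ell)$ fewer than $8\mu$.

By the Chernoff bound, a Poisson variable of mean $u$ reaches $8u$ with probability at most $e^{-9u}$. Hence $\mathbb P(\mathcal R^c)\le2e^{-9\mu}$. On $\mathcal R$, the disc $D(s)$ holds fewer than $N_f/2$ files, so $r_*>s$.

The distances $r_f$ are independent of $\Phi_1$. By (1) and (3), for every $R>0$,
$$\epsilon\ge\frac{c_0}2\big(1-e^{-\pi\kappa R^2}\big)\,\mathbb P(r_*>R). \tag{16}$$
Taking $R=s$ gives
$$\epsilon\ge c\min\{1,\kappa K\}. \tag{17}$$

*Step 2: Interference causes outage.* Define
$$W=\sum_ya_y\,\psi(\gamma_0r_*^\alpha/|y|^\alpha),$$
with $W=\infty$ if $r_*=\infty$. We claim that
$$\epsilon\ge c\,\mathbb E\min\{1,W\}. \tag{18}$$
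If $r_*=\infty$, the conditional outage is at least $c_0/2$. Otherwise $W$ is almost surely finite. Let $y^\circ$ be a helper contributing its largest term. At least $N_f/2-N_c\ge N_f/4$ files have $r_f\ge r_*$ and are not stored at $y^\circ$. For each of them, deleting the term of $y_f$ leaves at least $W/2$, so (4) gives $S_{y_f}(o)\le e^{-W/2}$. Together with (1), this proves (18).

*Step 3: Serving the catalog creates activity.* Fix $0<t\le1/\gamma_0$ and put
$$R^2=tK,\qquad \bar a=\min\{1,\rho t\},\qquad \tilde a_y=\min\{a_y,\bar a\}.$$
Since $1-e^{-u}\ge\frac12\min\{1,u\}$ and $|\mathcal F_y|\le N_c$,
$$\min\{a_y,\bar a\}\ge\frac12\sum_{f\in\mathcal F_y}\min\Big\{\frac{\bar a}{N_c},\ \rho p_f|V_{y,f}|\Big\}. \tag{19}$$

Let $v_f$ be the fraction of $D(R)$ from which requests for $f$ go to helpers. By stationarity and (1),
$$\mathbb E\Big[\frac1{N_f}\sum_f(1-v_f)\Big]\le\frac\epsilon{c_0}\le\frac1{16}.$$
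Hence the event $\mathcal A=\{\sum_f(1-v_f)\le N_f/4\}$ has probability at least $3/4$. On $\mathcal A$ we have $\sum_{f:r_f\le r_*}v_f\ge N_f/4$.

Suppose $r_f\le r_*<\infty$. A helper that serves a request for $f$ from $D(R)$ lies in $D(r_*+2R)$. Sum (19) over the helpers in this disc. Using the subadditivity of $u\mapsto\min\{\bar a/N_c,u\}$ and the bound $\rho p_fR^2\ge c_0\bar a/N_c$, we obtain on $\mathcal A\cap\{r_*<\infty\}$
$$\sum_{|y|\le3\max\{R,r_*\}}\tilde a_y\ \ge\ \frac12\sum_{f:r_f\le r_*}\min\Big\{\frac{\bar a}{N_c},\ \rho p_fv_f\pi R^2\Big\}\ \ge\ \frac{c_0}8K\bar a. \tag{20}$$

*Step 4: Long links.* Suppose $\mathbb P(r_*>R)\ge1/2$. Then $\mathcal A\cap\{r_*>R\}$ has probability at least $1/4$. On this event, either $W=\infty$ or (20) gives
$$W\ge\psi(3^{-\alpha}\gamma_0)\,c_0K\bar a/8\ge c\gamma_0K\bar a.$$
By (16) and (18),
$$\epsilon\ge c\min\{1,\ \kappa Kt+\gamma_0K\bar a\}.$$

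*Step 5: Short links.* Suppose instead that $\mathbb P(r_*\le R)\ge1/2$. By (20),
$$\mathbb E\sum_{|y|\le3R}\tilde a_y\ge c_0K\bar a/32.$$
The weights $\tilde a_y$ form a stationary random measure, so its mean is proportional to area. Thus $U=\sum_{|y|\le\ell}\tilde a_y$ satisfies
$$\mathbb E\,U\ge\frac{c_0\mu\bar a}{288\pi t}.$$

This activity cannot be hidden in rare clumps of helpers. Indeed, $U$ is at most $\bar a$ times the number of helpers in $D(\ell)$. The Cauchy–Schwarz inequality, (8) and $\gamma_0\le1/t$ give
$$\mathbb E[U\mathbf 1_{\mathcal R^c}]\le\bar a\sqrt{\mu^2+\mu}\,\sqrt{2e^{-9\mu}}\le2\mu\bar a\,e^{-4\mu}\le\frac{2e^{-A/4}\mu\bar a}t\le\frac{c_0\mu\bar a}{576\pi t}.$$
Hence $\mathbb E[U\mathbf 1_{\mathcal R}]\ge c\mu\bar a/t$.

On $\mathcal R$ we have $U\le8\mu\bar a$. We also have $W\ge U/2$ there, because $r_*>s$. So on $\mathcal R$,
$$\min\{1,W\}\ge\frac U{2\max\{1,8\mu\bar a\}}.$$
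By (18) and $\mu\ge1$,
$$\epsilon\ge\frac ct\min\{1,\mu\bar a\}\ge c\min\{1/t,\ \gamma_0^\beta\rho K\}.$$

*Step 6: Choice of $t$.* One of Steps 4 and 5 always applies. Therefore, for every $0<t\le1/\gamma_0$,
$$\epsilon\ge c\min\big\{1,\ \ \kappa Kt+\min\{\gamma_0K,\gamma_0\rho Kt\},\ \ 1/t,\ \ \gamma_0^\beta\rho K\big\}. \tag{21}$$

If $Z\ge\gamma_0$, take $t=1/Z$. One of the two summands of $Z$ is at least $Z/2$, so the second entry of (21) is at least $Z/4$. If $Z<\gamma_0$, take $t=1/\gamma_0$. By (15), every entry of (21) is then at least $\gamma_0^\beta\rho K$.

In both cases $\epsilon\ge c\min\{1,Z,\gamma_0^\beta\rho K\}$. Use this bound when $\gamma_0^\beta\rho\ge\kappa$, and (17) otherwise. This gives $\epsilon\ge c\min\{1,Z,K(\kappa+\gamma_0^\beta\rho)\}$. ∎

## Appendix C: Proof of Proposition 3

Let $k_*=k(\gamma_0)$.

**Achievability.** With $C$ as in (6), fix $t\ge16$ such that $C/t\le0.1$, and then $\zeta\in(0,1)$ such that $Ct\zeta\le0.1$.

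If $\zeta k_*\ge1$, take $k=\lfloor\zeta k_*\rfloor$. By (10), the bracket in (6) is at least $0.8-e^{-1/2}>0$, and $H(k)\ge\zeta H(k_*)/2$ by (2).

If $\zeta k_*<1$, then $k_*\le\min\{1/\zeta,1/\kappa\}$. By (2), $H(k_*)\le CH(1)/(1+\kappa)$, so (7) suffices.

**Converse.** Any $j$ helpers store files of total popularity at most $H(j)$. For random weights $w_y\in[0,1]$, Jensen's inequality therefore gives
$$\mathbb E\sum_fp_fw_{y_f}\le\mathbb E\int_0^1H\big(\#\{y:w_y>u\}\big)\,du\le H\Big(\mathbb E\sum_yw_y\Big). \tag{22}$$
Taking $w_y=G_o(|y|)$ yields, for $\kappa>0$,
$$P_{\rm off}\le H(1/\kappa). \tag{23}$$
This settles the case $k_*\kappa\ge1/2$. Otherwise, (10) implies
$$\frac1{\gamma_0}\le2k_*,\qquad \frac1{\gamma_0\rho k_*}\le2H(k_*). \tag{24}$$
Put $R^2=k_*$. Call a helper *heavy* if $\rho L_y\ge1$ and *light* otherwise. Every successful link is of one of three kinds.

*Links of length at most $R$.* By (22), these contribute at most $H(\pi k_*)$.

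*Links from heavy helpers.* A heavy helper has $a_y\ge1/2$. By (4), the $j$-th nearest heavy helper has $S_y(o)\le(1-\gamma_0/4)^{j-1}$. By (22), these links contribute at most $H(4/\gamma_0)$.

*Links longer than $R$ from light helpers.* We use a packing argument in the spirit of [14]. Let $Q$ be a square of side $R$. By stationarity and Fubini's theorem, the contribution of these links equals
$$\frac1{R^2}\,\mathbb E\sum_{y\in Q\text{ light}}\ \sum_fp_f\int_{V_{y,f}\setminus D(y,R)}S_y(x)\,dx.$$
Put $n_Q=\sum_{y\in Q}a_y$ and $g=3^{-\alpha}\gamma_0/2$. If $y,y'\in Q$ and $|x-y|>R$, then $|x-y'|\le3|x-y|$. Hence $S_y(x)\le e^{1-gn_Q}$ in the integral. A light helper has $L_y\le2a_y/\rho$, so the contribution is at most
$$\frac2{\rho R^2}\,\mathbb E\big[n_Qe^{1-gn_Q}\big]\le\frac2{\rho gR^2}=\frac{4\cdot3^\alpha}{\gamma_0\rho k_*}.$$

By (2) and (24), the three contributions sum to at most $(\pi+8+8\cdot3^\alpha)H(k_*)$. ∎

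## Appendix D: Proof of Proposition 4

**Achievability.** The lower bound on $P^{\rm ind}$ follows as in Appendix C, with (5) in place of (6). When all $a_y=1$, the proofs of (5) and (7) remain valid with $\min\{1,\rho H(k)\}$ replaced by $1$. This gives the lower bound on $P^{\rm on}$ in the same way. The upper bound in (12) is (5) with $k=\lceil K\rceil$.

**Converse without idling.** When all $a_y=1$, the Mecke formula, (3) and (13) give $\mathbb E\sum_yS_y(o)=1/(\kappa+\omega\gamma_0^\beta)$. Now apply (22) with $w_y=S_y(o)$.

**A lemma for independent placements.** Let $q_f=\mathbb P(f\in\mathcal F_y)$, so that $\sum_fq_f\le N_c$. Define
$$m_f=\min\Big\{\frac{q_f}{N_c},\ \frac{\rho p_fq_f}{q_f+b}\Big\},\qquad m=\sum_fm_f,$$
where $q_f/(q_f+b)$ is read as $0$ if $q_f=0$. Let $\Delta$ be the distance from $o$ to the nearest helper activated by the other users.

**Lemma 1.** Let $\mathcal E,\mathcal E'$ be events of the marked helper process. Suppose that adding any one helper to a configuration in $\mathcal E$ produces a configuration in $\mathcal E'$. Then, for every $d>0$,
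$$\mathbb P(\mathcal E',\Delta\le d)\ge\frac{md^2}{128}\,\mathbb P(\mathcal E,\Delta>d)^2 .$$

*Proof.* Let $\hat a(z)$ be the activity probability of a helper inserted at $z$, averaged over its own cache only. Put $\Pi=\prod_{y\in D(d)}(1-a_y)$ and
$$\phi=\mathbb E[\mathbf 1_{\mathcal E}\Pi]=\mathbb P(\mathcal E,\Delta>d).$$
We may assume $\phi>0$ and $m>0$. An insertion can only lower the activity probabilities of the other helpers. Apply the Mecke formula to the event that $\mathcal E'$ holds and exactly one helper in $D(d)$ is active. This gives
$$\mathbb P(\mathcal E',\Delta\le d)\ge\int_{D(d)}\mathbb E[\mathbf 1_{\mathcal E}\,\Pi\,\hat a(z)]\,dz. \tag{25}$$

Let $\xi=\phi/(16\pi)$. For a file with $q_f>0$, put $u^2=\xi/(q_f+b)$. Call $f$ *good* if no helper in $D(z,2u)$ stores it and at most half of $D(z,u)$ is within distance $\eta u$ of an MBS. By Markov's inequality, $f$ fails to be good with probability at most $4\pi q_fu^2+2\pi bu^2\le4\pi\xi$.

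If $f$ is good and the inserted helper stores it, then $|V_{z,f}|\ge\pi u^2/2\ge u^2$. By (19) with $\bar a=1$,
$$\hat a(z)\ge\frac\xi2\sum_{f\text{ good}}m_f.$$
Markov's inequality now gives $\mathbb P(\hat a(z)<\xi m/4)\le8\pi\xi=\phi/2$. The integrand in (25) is therefore at least $(\xi m/4)(\phi/2)=m\phi^2/(128\pi)$. ∎

**Upper bound on $P^{\rm ind}$.** Let $k=k(\gamma_0^\beta)$. If $k\kappa\ge1/2$, use (23). Otherwise, (10) gives
$$\gamma_0^{-\beta}\le2k,\qquad\gamma_0^{-\beta}\le2k\rho H(k), \tag{26}$$
and in particular $k\ge1/2$. If $m=0$, then $P_{\rm off}=0$. So let $m>0$, $\Lambda\ge1$ and $d^2=\Lambda/m$. Lemma 1 with the sure events gives $\mathbb P(\Delta>d)\le C\Lambda^{-1/2}$.

The nearest active helper stores the requested file with probability at most $H(1)\le2H(k)$. If it does not and $\Delta\le d$, the conditional success probability is at most $(1+\gamma_0r_f^\alpha/d^\alpha)^{-1}$. By (13), the mean of this bound is at most $\pi\omega q_fd^2\gamma_0^{-\beta}$. Also, a request for $f$ goes to a helper with probability $q_f/(q_f+b)$. Therefore
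$$P_{\rm off}\le C\Lambda^{-1/2}+2H(k)+\sum_fp_fw_f,\qquad w_f=\min\Big\{\frac{q_f}{q_f+b},\ \frac{\pi\omega\Lambda q_f}{m\gamma_0^\beta}\Big\}.$$

Any set of files with $\sum w_f\le C\Lambda kN_c$ contributes at most $H(C\Lambda k+1)\le C\Lambda H(k)$ to the last sum. By (26), the files with $m_f=q_f/N_c$ form such a set. So do the remaining files if $m>\rho H(k)$. If $m\le\rho H(k)$, the remaining files contribute at most $m/\rho\le H(k)$.

Thus $P_{\rm off}\le C(\Lambda^{-1/2}+\Lambda H(k))$. Taking $\Lambda=H(k)^{-2/3}$ completes the proof of (11).

**Lower bound in (12).** Let the outage probability be $\epsilon$. We may assume $\epsilon\le c_0/32$. Let $q$ be the $\lceil N_f/2\rceil$-th smallest of the $q_f$. Then $q\le2/K$, and $q>0$ because $\epsilon<c_0/2$.

By (3), a request for $f$ succeeds with probability at most $q_f/(q_f+\kappa)$, so $\epsilon\ge\frac{c_0}2\cdot\frac\kappa{q+\kappa}$. It follows that $b\le\kappa\le q$ and $\epsilon\ge c\kappa K$. Summing $m_f$ over the files with $q_f\ge q$ gives $m\ge c\min\{qK,\rho\}$. Hence
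$$m/q\ge cK\min\{1,\rho\}.$$

Put $\pi s^2=1/(16q)$ and $d=\gamma_0^{1/\alpha}s$. Let $\mathcal E$ be the event that at least $3N_f/8$ files have $r_f>s$, and $\mathcal E'$ the event that at least $N_f/4$ do. Lemma 1 applies because $N_c\le N_f/8$. Markov's inequality, applied to the files with $q_f\le q$, gives $\mathbb P(\mathcal E)\ge3/4$.

If $\Delta\le d$, a request with $r_f>s$ fails with probability at least $1/2$. Thus
$$\epsilon\ge\frac{c_0}8\,\mathbb P(\mathcal E',\Delta\le d).$$
This forces $\mathbb P(\mathcal E',\Delta\le d)\le1/4$, and so $\mathbb P(\mathcal E,\Delta>d)\ge1/2$. Lemma 1 then gives $\epsilon\ge cmd^2\ge c\gamma_0^\beta K\min\{1,\rho\}$. Together with $\epsilon\ge c\kappa K$, this proves (12). ∎

## Appendix E: Proof of Corollaries 2 and 3

*Corollary 2.* The assumptions imply $K\to\infty$ and $\sigma:=K(\kappa+\gamma_0\min\{1,\rho\})\to0$. Taking $k=\lceil K\rceil$ and $t=\sigma^{-1/2}$ in (6) gives $P^\star\to1$.

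For the Zipf law,
$$H(k)\le\frac1{1-\delta}\Big(\frac{k+1}K\Big)^{1-\delta},$$
so $H(k)\to0$ whenever $k/K\to0$. Since $\gamma_0^{-\beta}/K\to0$, (11) gives $P^{\rm on}\to0$.

For $k=k(\gamma_0^\beta)$, (10) gives
$$\frac kK\,H(k)\le\frac1{\gamma_0^\beta K\min\{1,\rho\}}\to0.$$
If $H(k)$ stayed away from zero along a subsequence, then $k/K\to0$ along it, a contradiction. Hence $H(k)\to0$, and $P^{\rm ind}\to0$ by (11).

*Corollary 3.* The monotonicity of (10) gives $k(\gamma_0)\le\gamma_0^{\beta-1}k(\gamma_0^\beta)$. If $\kappa\ge\gamma_0^\beta\min\{1,\rho\}$, both solutions lie in $[1/(2\kappa),1/\kappa]$. The two claims follow from (2), Proposition 3 and the first inequality in (11). ∎

## References

[1] N. Golrezaei, A. F. Molisch, A. G. Dimakis, and G. Caire, "Femtocaching and device-to-device collaboration: A new architecture for wireless video distribution," *IEEE Commun. Mag.*, vol. 51, no. 4, 2013.

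[2] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," in *Proc. IEEE ICC*, 2015. arXiv:1409.7626.

[3] D. Liu and C. Yang, "Optimal content placement for offloading in cache-enabled heterogeneous wireless networks," arXiv:1604.03280, 2016.

[4] D. Liu and C. Yang, "Caching policy toward maximal success probability and area spectral efficiency of cache-enabled HetNets," arXiv:1608.03749, 2016.

[5] S. Lee and K. Huang, "Coverage and economy of cellular networks with many base stations," arXiv:1202.6501, 2012.

[6] D. Malak, M. Al-Shalash, and J. G. Andrews, "Spatially correlated content caching for device-to-device communications," arXiv:1609.00419, 2016.

[7] D. Malak, M. Médard, and J. G. Andrews, "Spatial concentration of caching in wireless heterogeneous networks," arXiv:2006.11283, 2020.

[8] M. Ji, G. Caire, and A. F. Molisch, "The throughput-outage tradeoff of wireless one-hop caching networks," arXiv:1312.2637, 2013.

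[9] M.-C. Lee, A. F. Molisch, and M. Ji, "Throughput-outage scaling behaviors for wireless single-hop D2D caching networks with physical model – Analysis and derivations," arXiv:2106.00300, 2021.

[10] S. P. Weber, X. Yang, J. G. Andrews, and G. de Veciana, "Transmission capacity of wireless ad hoc networks with outage constraints," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, 2005.

[11] R. K. Ganti and M. Haenggi, "Interference and outage in clustered wireless ad hoc networks," arXiv:0706.2434, 2007.

[12] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[13] E. N. Gilbert, "Random subdivisions of space into crystals," *Ann. Math. Statist.*, vol. 33, no. 3, 1962.

[14] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.
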